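# Van der Veen and Demidenko objectives together: one easy end and one hard end

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the symmetric traveling salesperson problem with two integer objectives, one given by a Van der Veen matrix and the other by a Demidenko matrix under the same node numbering. Each objective alone is minimized by a pyramidal tour, but together they may have no efficient pyramidal tour. We show that the two ends of the nondominated set behave differently. On $n$ nodes, all nondominated points within $\Delta$ of the Van der Veen optimum can be found in $n^{O(\Delta+1)}$ time. Hence a nondominated point can be found in polynomial time for any number of objectives from the two classes. In contrast, it is strongly *NP*-hard to find the nondominated point at the Demidenko end, or a shortest tour for the sum of the two matrices.

**Keywords** Pyramidal tour · Van der Veen matrix · Demidenko matrix · Multiple objectives · Lexicographic optimization · TSP

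## 1 Introduction

Let $N=\{1,\dots,n\}$ be a set of nodes and let $d[i,j]$ be the length of the edge between $i$ and $j$. The traveling salesperson problem (TSP) asks for a Hamiltonian tour $\varphi$ of minimum length $d(\varphi)$. With several matrices $d_1,\dots,d_p$, each tour gives a point $(d_1(\varphi),\dots,d_p(\varphi))$. This point is *nondominated*, and the tour is *efficient*, if no tour is at least as good in every objective and better in one. We assume throughout that $n\ge4$ and that all matrices are symmetric, have integer entries and use the same node numbering.

A tour is *pyramidal* if it ascends from 1 to $n$ and then descends. A shortest pyramidal tour can be found in $O(n^2)$ time, and it is optimal for Demidenko matrices (see Gilmore et al. 1985) and for Van der Veen matrices (Van der Veen 1994). Burkard et al. (1998) survey such cases, and Deineko et al. (2014) classify the four-point conditions on a single matrix. Çela et al. (2020) solve the path version of the TSP on Demidenko matrices. Deineko et al. (2023) show that the bipartite TSP is *NP*-hard on Van der Veen matrices in general, but pyramidally solvable when the two sides are the odd and the even nodes.

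Özpeynirci and Köksalan (2010) introduce multiple objectives into this setting. When all matrices come from one class, they show that pyramidal tours attain every nondominated point, and they give a pseudo-polynomial algorithm. Their Remark 1 exhibits a Van der Veen matrix and a Demidenko matrix for which no pyramidal tour is efficient. For different classes, their Theorem 2 guarantees only a *weakly* nondominated point, which may be dominated.

This leads to the question we answer here: *when the two classes are mixed, can a nondominated point still be found in polynomial time?* We know of no earlier treatment of it. The obvious method is to minimize one objective and break ties by the other, and it turns out that the order matters. With the Van der Veen objective first, the problem is polynomially solvable. It remains so if that objective may exceed its optimum by a fixed amount. With the Demidenko objective first, it is strongly *NP*-hard.

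Section 2 fixes notation and gives an example. Section 3 describes the short tours of a Van der Veen matrix. We develop the algorithm in Sect. 4, prove the hardness result in Sect. 5 and conclude in Sect. 6.

## 2 The two classes

The classes $\mathbf D_{\rm VDV}$ and $\mathbf D_{\rm DEMI}$ are defined, respectively, by
$$d[i,j]+d[j+1,k]\le d[i,k]+d[j,j+1],\tag{1}$$
$$d[i,j]+d[j+1,k]\le d[i,j+1]+d[j,k],\tag{2}$$
for all $i<j<j+1<k$. Both classes are closed under addition. Adding $u_i+u_j$ to every entry $d[i,j]$ preserves both classes and shifts all tour lengths by the same constant. Summing (2) over consecutive values of $j$ gives
$$d[i,j]+d[k,l]\le d[i,k]+d[j,l]\qquad(i<j<k<l).\tag{3}$$
A Kalmanson matrix satisfies (3) and also $d[i,l]+d[j,k]\le d[i,k]+d[j,l]$ (Kalmanson 1975).

We write an edge as $[a,b]$ with $a<b$. *Gap* $g$ is the space between nodes $g$ and $g+1$, and $[a,b]$ *passes over* it if $a\le g<b$. An edge *leaves* a set $X$ if exactly one of its ends is in $X$. Let $\delta_\varphi(X)$ count the edges of $\varphi$ that leave $X$.

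We call $X$ an *interval of* $\varphi$ if $\delta_\varphi(X)=2$. The complement of an interval is an interval. If two intervals $X,Y$ intersect, neither contains the other, and $X\cup Y\ne N$, then $X\cap Y$, $X\cup Y$ and $X\setminus Y$ are intervals. Our reference tour is that of Supnick (1957),
$$\sigma=(1,3,5,\dots,6,4,2).$$

A pyramidal tour passes over each gap twice. For mixed classes, no constant number of passes is enough.

*Example 1* Let $n$ be even. Let $d_1[i,j]$ be 1 if $j-i$ is odd and 0 otherwise, and let $d_2[i,j]=\max\{|2i-n-1|,|2j-n-1|\}$. Then $d_1\in\mathbf D_{\rm VDV}$ and $d_2\in\mathbf D_{\rm DEMI}$. Let $O$ be the set of odd nodes and $B_t$ the set of the $2t$ middle nodes, $1\le t<n/2$.

The objective $d_1$ is smallest when $O$ is an interval. The objective $d_2$ equals $n$ plus twice the sum, over $t$, of the number of tour edges not inside $B_t$. It is therefore smallest when every $B_t$ is an interval. The tour that spirals out through the odd nodes and back through the even nodes meets both conditions, so there is just one nondominated point.

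In any tour attaining this point, the sets $O\cap B_t$ are nested end segments of the path on $O$. The odd nodes are thus visited in order of their distance from the middle, on alternating sides. The tour passes over the middle gap at least $n/2-1$ times.

## 3 Short tours of a Van der Veen matrix

Inequality (3) can fail for a Van der Veen matrix. We show that, apart from the case $k=j+1$, each failure is explained by a cut that short tours can seldom cross.

**Theorem 1** *Let $d\in\mathbf D_{\rm VDV}$ have optimal tour length $d^*$. There is a family $\mathcal Z$ of intervals of $\sigma$ with the following properties.*

*(i) Every tour $\varphi$ satisfies $\sum_{Z\in\mathcal Z}(\delta_\varphi(Z)-2)\le2(d(\varphi)-d^*)$.*

*(ii) If (3) fails for $i<j<k<l$ with $k>j+1$, then $k-j$ is odd, and the nodes $j,j+1,\dots,k$ lie alternately inside and outside some $Z\in\mathcal Z$.*

*Proof* By adding suitable integers $u_i+u_j$, we may assume that $d[j,j+1]=0$ for all $j$. Then (1) reads
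$$d[a,b]\ge d[a,x]+d[x+1,b]\qquad\text{for }x\in J[a,b]:=\{a+1,\dots,b-2\}.\tag{4}$$

*Reduced lengths.* Put $\pi_1=0$ and $\pi_h=\min_{g<h}(\pi_g+d[g,h+1])$ for $2\le h\le n-1$. Let $1=g_0<\dots<g_m=n-1$ be a chain attaining $\pi_{n-1}$. The edges $[g_{t-1},g_t+1]$, together with the edges $[g,g+1]$ for $g\notin\{g_1,\dots,g_{m-1}\}$, form a pyramidal tour. Hence $d^*\le\pi_{n-1}$.

For $a<b$ and $2\le x\le n-2$, define
$$r[a,b]=d[a,b]+\pi_a-\pi_{b-1}\ge0,\qquad y_x=\pi_{x+1}-\pi_{x-1},\qquad z_x=\max\{0,-y_x\}.$$
By (4), $r[a,b]\ge r[a,x]+r[x+1,b]-y_x$ for $x\in J[a,b]$. Let $\alpha(J)$ be the largest total $z$-weight of a subset of $J$ with no two consecutive elements. Splitting an edge $e$ successively at the gaps of such a subset that have $z_x>0$ gives
$$r(e)\ge\alpha(J(e)).\tag{5}$$

Suppose $2f_g$ edges of $\varphi$ pass over gap $g$, so that $f_0=f_n=0$, $f_1=f_{n-1}=1$ and $f_g\ge1$ in between. Node $v$ is the left end of $1+f_v-f_{v-1}$ edges and the right end of $1-f_v+f_{v-1}$ edges. Therefore
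$$d(\varphi)-\sum_{e\in\varphi}r(e)=\sum_{g=1}^{n-1}\pi_g(f_{g-1}-f_{g+1})=\pi_{n-1}+\sum_{x=2}^{n-2}y_x(f_x-1).\tag{6}$$

*Runs.* Define heights by $\eta_2=0$ and $\eta_{x+1}=\eta_x+(-1)^xz_x$. A *level* is a number in $\mathbb Z+\frac12$. Gap $x$ *meets* the $z_x$ levels between $\eta_x$ and $\eta_{x+1}$. A *run* is a maximal set of consecutive gaps meeting a given level. Runs of different levels are counted separately, so gap $x$ lies in exactly $z_x$ runs. We claim that every set $J=\{g,\dots,h\}$ of gaps in $\{2,\dots,n-2\}$ satisfies
$$\alpha(J)=\sum_{\text{runs }R}\left\lceil|R\cap J|/2\right\rceil.\tag{7}$$

Fix $g$, and let $\varepsilon_h$ be the increase of the left side when $h$ is appended to $J$. The usual recursion for $\alpha$ gives $\varepsilon_h=\max\{0,z_h-\varepsilon_{h-1}\}$, with $\varepsilon_{g-1}=0$. The right side increases by $|O_h|$, where $O_h$ is the set of levels met by $h$ whose run has an odd number of gaps in $\{g,\dots,h\}$. With $O_{g-1}=\emptyset$, the set $O_h$ consists of the levels met by $h$ that are not in $O_{h-1}$.

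Consecutive steps of $\eta$ go in opposite directions. By induction, step $h$ therefore meets the levels of $O_{h-1}$ first, and $O_h$ consists of the last $\varepsilon_h$ levels it meets. This proves (7).

*The family $\mathcal Z$.* For a run $R=\{x,\dots,x'\}$, let $c(v)=\min\{\max\{v,x-1\},x'+2\}$ and $Z_R=\{v:c(v)\text{ is even}\}$. The tour $\sigma$ visits four groups in turn:

- the nodes $v\le x-1$;
- the odd nodes of $\{x,\dots,x'+1\}$, which are outside $Z_R$;
- the nodes $v\ge x'+2$;
- the even nodes of $\{x,\dots,x'+1\}$, which are inside $Z_R$.

The first and third groups each lie on one side of $Z_R$. Hence $Z_R$ is an interval of $\sigma$. Let $\mathcal Z$ consist of these sets.

*Property (i).* For an edge $e=[a,b]$, let $A_e$ count the gaps of $R$ that it passes over, and let $B_e$ count its ends in $\{x,\dots,x'+1\}$. Let $C_e$ be 1 if $e$ leaves $Z_R$ and 0 otherwise. Then
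$$2\left\lceil|R\cap J(e)|/2\right\rceil=A_e-B_e+C_e.$$
Indeed, put $L=c(b)-c(a)$. If $L=0$, all terms vanish. Otherwise $|R\cap J(e)|=\max\{L-2,0\}$, $A_e-B_e=L-2$ and $C_e=L\bmod2$. Summing over the edges of $\varphi$ gives
$$\sum_{e\in\varphi}\left\lceil|R\cap J(e)|/2\right\rceil-\sum_{g\in R}(f_g-1)=\tfrac12(\delta_\varphi(Z_R)-2).$$
Now sum over all runs and use (5)–(7) with $y_x\ge-z_x$. We obtain
$$\tfrac12\sum_R(\delta_\varphi(Z_R)-2)\le d(\varphi)-\pi_{n-1}\le d(\varphi)-d^*.$$
All terms on the left are nonnegative, so (i) follows.

*Property (ii).* By (4), $d[i,k]\ge d[i,j]+d[j+1,k]$ and $d[j,l]\ge d[j,k-1]+d[k,l]$. A failure of (3) therefore implies
$$d[j,k-1]+d[j+1,k]<0.\tag{8}$$
Also by (4), if $b-a\ge3$, then moving either end of $[a,b]$ inward by two does not increase $d[a,b]$. If $k-j$ were even, both terms of (8) would thus be nonnegative. So $k-j$ is odd.

Put $q_v=\pi_v-\pi_{v-1}$, so that $q_v\le d[v-1,v+1]$. Moving ends inward shows that $d[j,k-1]\ge q_u$ for $u=j+1,j+3,\dots,k-2$, and that $d[j+1,k]\ge q_v$ for $v=j+2,j+4,\dots,k-1$. Hence $q_u+q_v<0$ for all $u,v\in\{j+1,\dots,k-1\}$ of opposite parity.

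In particular, $z_x=-(q_x+q_{x+1})$ for $j+1\le x\le k-2$. It follows that $\eta_v-(-1)^vq_v$ is constant on $\{j+1,\dots,k-1\}$. For even $u$ and odd $v$ in this range, $\eta_v-\eta_u=-q_v-q_u>0$. Some level is therefore met by all of the gaps $j+1,\dots,k-2$. For the run $R$ containing them, $c(v)=v$ on $\{j,\dots,k\}$, and $Z_R$ is the required set. □

## 4 The Van der Veen end

In this section $d_1\in\mathbf D_{\rm VDV}$, $d_2\in\mathbf D_{\rm DEMI}$, $d_1^*$ is the optimal tour length for $d_1$, and $\Delta\ge0$ is an integer.

A *recursive splitting* divides a set into two parts, and continues with the parts until single nodes remain. A tour $\varphi$ has *width at most* $w$ if $N$ has a recursive splitting in which every set $X$ satisfies $\delta_\varphi(X)+\delta_\sigma(X)\le w$. This is the carving width (Seymour and Thomas 1994) of the multigraph $\varphi\cup\sigma$. Ahal and Rabinovich (2008) use the width of a similar union of two orders for pattern matching.

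The next proof starts with the removal of crossing arcs, as in Çela et al. (2020). It also uses the standard decomposition of two orders by their common intervals (see Uno and Yagiura 2000 for this notion).

**Theorem 2** *For every tour $\varphi_0$ with $d_1(\varphi_0)\le d_1^*+\Delta$, there is a tour $\varphi$ of width at most $60+22\Delta$ that is at least as good as $\varphi_0$ in both objectives.*

*Proof* Among the tours at least as good as $\varphi_0$ in both objectives, choose $\varphi$ to minimize $\sum_{[a,b]\in\varphi}(b-a)$. Orient $\varphi$, so that each edge is ascending or descending.

Suppose two edges $[i,k]$ and $[j,l]$ of the same direction *cross*, that is, $i<j<k<l$. Replacing them by $[i,j]$ and $[k,l]$ gives a tour with a smaller sum and, by (3), no larger $d_2$. This exchange must therefore increase $d_1$. In other words, (3) fails for $d_1$ at $i,j,k,l$.

*Cells.* Take $\mathcal Z$ from Theorem 1 for $d_1$, and call $Z\in\mathcal Z$ *loose* if $\delta_\varphi(Z)>2$. By (i), there are at most $\Delta$ loose sets, and their values $\delta_\varphi(Z)$ add up to at most $4\Delta$. Partition $N$ into *cells*, placing two nodes in the same cell when no loose set separates them. Every union $U$ of cells has $\delta_\varphi(U)\le4\Delta$ and $\delta_\sigma(U)\le2\Delta$. We can thus split off one cell at a time, and it remains to split each cell. When $\Delta=0$, the only cell is $N$.

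Fix a cell $A$. Call $X\subseteq N$ *admissible* if $\delta_\sigma(X)\le14$ and at most $46+16\Delta$ edges of $\varphi$ with both ends in $A$ leave $X$. In that case
$$\delta_\varphi(X\cap A)+\delta_\sigma(X\cap A)\le60+22\Delta.$$
It is enough to split $N$ recursively through admissible sets. We then intersect these sets with $A$ and skip the splits that have an empty side.

*Pieces.* A *common interval* is an interval of both $\varphi$ and $\sigma$. Common intervals are admissible, and they include single nodes and $N\setminus\{1\}$. By induction, it suffices to split each common interval $S\not\ni1$ with $|S|\ge2$ into smaller common intervals, through admissible sets. We may assume that $S$ is not a disjoint union of two common intervals.

The maximal common intervals properly contained in $S$ then partition $S$. For if two of them, $X$ and $Y$, intersected, maximality would give $X\cup Y=S$, and $S$ would split into $X$ and $Y\setminus X$. We call these sets and $P_0=N\setminus S$ the *pieces*. We write $u\sim v$ when $u$ and $v$ lie in the same piece. A piece *straddles* gap $g$ if it has nodes on both sides of it. Pieces have two properties.

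(a) *A piece straddling gap $g$ contains $g$ or $g+1$. Thus at most two pieces straddle a gap.* Such a piece is a subpath of $\sigma$ and contains an edge of $\sigma$ over the gap. Every edge $[a,b]$ of $\sigma$ has $b-a\le2$.

(b) *If $Z$ is a common interval, then $Z$ or $N\setminus Z$ lies within one piece.* If both sets met both $S$ and $P_0$, then $S$ would split into the common intervals $S\cap Z$ and $S\setminus Z$. So one of them lies in $P_0$, or lies properly in $S$, or equals $S$. In the last case the other one is $P_0$.

*Links.* A *link* is an edge of $\varphi$ that joins different pieces and has both ends in $A$. The tour enters and exits each piece once, which gives the next property.

(c) *Among the links of one direction, at most one has its left end in a given piece, and at most one has its right end there.*

(d) *If links $[i,k]$ and $[j,l]$ of the same direction cross, with $i<j<k<l$, then $j\sim k-1$ or $j+1\sim k$.* This is trivial for $k=j+1$. Otherwise Theorem 1(ii) gives a set $Z\in\mathcal Z$ with $j,k-1$ on one side and $j+1,k$ on the other. Since $Z$ separates two nodes of $A$, it is not loose. It is therefore a common interval, and (b) applies.

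(e) *The numbers of ascending and descending links over a gap $g$ differ by at most $2+4\Delta$.* The difference is the number of links starting in $\{1,\dots,g\}$ minus the number ending there. Each of the at most two straddling pieces contributes at most 1 in absolute value. Any other piece contributes 0, unless it meets exactly one link, in which case it contributes at most 1. A piece meeting exactly one link contains the end in $A$ of a tour edge that leaves $A$. There are at most $4\Delta$ such pieces.

*Splitting $S$.* Let $L(g)$ be the number of links over gap $g$, with $L(0)=L(n)=0$. Write $(s,t]$ for $\{s+1,\dots,t\}$. Starting from $(0,n]$, split each range $(s,t]$ into $(s,g]$ and $(g,t]$, where $g$ minimizes $L(g)$ over $s<g<t$. By induction, every range that arises satisfies
$$L(g)\ge\max\{L(s),L(t)\}\qquad(s<g<t).\tag{9}$$

For such a range $I=(s,t]$, let $X(I)$ be the union of the pieces other than $P_0$ whose smallest node is in $I$. These sets split $S$ into its pieces. We show that they are admissible, using the following claim.

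*Claim.* At most $36+16\Delta$ links leave $I$.

Call $P_0$ and the pieces straddling $s$ or $t$ exceptional. By (a), there are at most five of them. Every other piece either lies in both $I$ and $X(I)$ or is disjoint from both. An edge leaving $X(I)$ therefore leaves $I$ or leaves an exceptional piece. At most ten edges of each tour do the latter, and at most four edges of $\sigma$ leave $I$. So the claim implies that $X(I)$ is admissible.

*Proof of the claim.* Consider only the links of one fixed direction. We show that at most $9+4\Delta$ of them pass over gap $s$ and have their right end in $I$. Properties (a), (c), (d), (e) and (9) are unchanged by reflecting the node order, so the same bound holds at gap $t$. The two gaps and two directions then give the claim.

Let $F(g)$ count the links of this direction over gap $g$. By (e) and (9), $F(s)-F(g)\le2+4\Delta$ for $s<g<t$. Call a link *old* if it passes over gap $s$, and *new* if its left end exceeds $s$. Let $\operatorname{in}(g)$ count the old links with right end at most $g$, and let $\operatorname{out}(g)$ count the new links over gap $g$. Since $F(g)=F(s)-\operatorname{in}(g)+\operatorname{out}(g)$, we have
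$$\operatorname{in}(g)\le\operatorname{out}(g)+2+4\Delta\qquad(s<g<t).\tag{10}$$

Let $b_1<\dots<b_m$ be the right ends of old links that are smaller than $t$. We may assume that $m\ge3$. We will find a gap $g$ with $b_{m-2}\le g<t$ and $\operatorname{out}(g)\le4$. Then (10) gives $m\le8+4\Delta$, and at most one further link ends at $t$.

By (c), the nodes $b_{m-2},b_{m-1},b_m$ lie in different pieces. By (a), the pieces of $b_{m-1}$ and $b_m$ cannot both straddle gap $b_{m-2}$, since both would then contain $b_{m-2}+1$. Hence there is an old link $[a,b]$ with $b<t$ such that the piece $B\ni b$ has smallest node $\beta>b_{m-2}$.

Let $\mathcal M$ be the set of new links over gap $\beta-1$. None of them ends in $B$, by (c). If $[u,v]\in\mathcal M$ has $v>b$, it crosses $[a,b]$, so (d) gives $u\sim b-1$ or $u=\beta-1$. By (c), at most two links of $\mathcal M$ end beyond $b$. If $\mathcal M$ has no other links, take $g=\beta-1$.

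Otherwise, let $[u_0,g]$ be the link of $\mathcal M$ with the largest right end $g<b$. Then $g\notin B$ and $\beta<g<b$. The new links $[u,v]$ over gap $g$ are of three kinds.

- If $u<\beta$, the link is in $\mathcal M$ and ends beyond $b$. There are at most two such links.
- At most one link has $u=g$.
- If $\beta\le u<g$, the link crosses $[u_0,g]$, so $u\sim g-1$ or $u+1\sim g$. The piece $B$ straddles gaps $g-1$ and $u$, and $g\notin B$. In the first case, (a) gives $g-1\in B$, so $u\in B$. In the second case $u+1\notin B$, so (a) again gives $u\in B$. By (c), there is at most one such link.

Thus $\operatorname{out}(g)\le4$. This proves the claim and the theorem. □

The splitting in Theorem 2 depends on the unknown tour. However, each of its sets is determined, up to complement, by a few edges of $\sigma$, so we can try all of them. We use the standard dynamic program over path systems (see Cook and Seymour 2003).

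Let $w=60+22\Delta$. A *state* consists of a nonempty set $X\subsetneq N$ with $\delta_\sigma(X)\le w$ and a set $\Pi$ of at most $w/2$ pairs of nodes. A *system* for this state is a set of disjoint paths that cover $X$ and whose pairs of ends form $\Pi$. A one-node path has the pair $\{v,v\}$. There is also a final state for $X=N$, whose systems are the tours.

**Algorithm A**

Initialization: For each node, store its one-node path.

Step 1. Take the next set $X$ with $|X|\ge2$ that occurs in a state, in order of increasing size.

Step 2. For each split of $X$ into $X_1$ and $X_2$ that both occur in states, combine every stored system on $X_1$ with every stored system on $X_2$ and every set of at most $w$ edges between them. Store the result if it is a system for a state of $X$.

Step 3. In each state of $X$, discard the systems whose $d_1$ value exceeds the smallest stored value by more than $\Delta$. For each remaining $d_1$ value, keep one system with the smallest $d_2$ value.

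Step 4. If $X\ne N$, go to Step 1. Otherwise, report the stored tours that no stored tour dominates.

**Theorem 3** *Algorithm A finds exactly the nondominated points with $d_1\le d_1^*+\Delta$, with a tour for each, in $n^{O(\Delta+1)}$ arithmetic operations.*

*Proof* There are $n^{O(w)}$ states, each keeping at most $\Delta+1$ systems, and there are $n^{O(w)}$ choices of joining edges. This gives the running time.

Let $\varphi$ be a tour of width at most $w$ with $d_1(\varphi)\le d_1^*+\Delta$. For each set $X$ of its splitting, the restriction $\varphi_X$ is a system for some state. We show by induction that this state keeps a system at least as good as $\varphi_X$ in both objectives.

Step 2 produces such a system from those kept for the two parts of $X$, joined by the edges of $\varphi$ between the parts. Any system for the same state can replace $\varphi_X$ in $\varphi$ to give a tour. No such system is therefore shorter in $d_1$ than $\varphi_X$ by more than $\Delta$. So Step 3 keeps the system we produced, or one at least as good.

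By Theorem 2, every tour with $d_1\le d_1^*+\Delta$ is thus matched or dominated by a stored tour. In particular, the smallest stored $d_1$ value is $d_1^*$, so all stored tours lie in this range. A point in the range can be dominated only by another point in it, and the result follows. □

**Corollary 1** *Suppose each of $d_1,\dots,d_p$ is a Van der Veen or a Demidenko matrix. Then a nondominated point can be found in time polynomial in $n$ and $p$. Within the same time, one can decide whether some tour is optimal for all $p$ objectives.*

*Proof* Let $V$ be the sum of the Van der Veen matrices and $D$ the sum of the others, an empty sum being zero. Apply Theorem 3 to $(V,D)$ with $\Delta=0$. A tour dominating the resulting tour in the $p$ objectives would also dominate it in $(V,D)$. Hence the resulting tour is efficient.

If some tour is optimal for all objectives, then so is every efficient tour. We test this by comparing our tour with the $p$ shortest pyramidal tours. □

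## 5 The Demidenko end

An *A-trail* of a plane Eulerian graph is a closed Euler trail in which consecutive edges are always neighbors in the cyclic order around their common vertex. Deciding whether an A-trail exists is *NP*-complete (Bent and Manber 1987), even for 3-connected plane Eulerian graphs (Andersen and Fleischner 1995).

**Theorem 4** *For even $n$, let $d_2[i,j]$ be 1 on the pairs $\{1,2\},\{3,4\},\dots,\{n-1,n\}$ and 2 on all other pairs. This is a Kalmanson matrix, and hence a Demidenko matrix. Given $d_1\in\mathbf D_{\rm VDV}$ and an integer $K$, it is NP-complete to decide whether some $d_2$-optimal tour has $d_1\le K$. This holds even if $d_1$ is a metric with entries at most $2n$.*

*Proof* The matrix $d_2$ is Kalmanson because $d_2[i,k]=d_2[j,l]=2$ whenever $i<j<k<l$. Call the pairs $\{2i-1,2i\}$ *rungs*. The $d_2$-optimal tours are exactly those containing all rungs, so the problem is in *NP*.

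Let $G$ be a 3-connected plane Eulerian graph, and take a disc that is a thin neighborhood of a spanning tree. Redraw each tree edge with a small detour out of the disc and back. Every edge now meets the boundary circle exactly twice. The part of $G$ inside the disc consists of disjoint stars, and the part outside consists of disjoint curves. Number the crossing points $1,\dots,m$ along the circle, where $m=2|E(G)|$. This order can be computed by walking around the tree.

We define two weighted graphs on these points.

- In $H_1$, an edge of length 1 joins any two cyclically consecutive leaves of the same star.
- In $H_2$, an edge of length 1 joins the two ends of each outside curve.

Call these edges *short*. In both graphs, also add an edge of length 2 between $i$ and $i+1$ unless these points are already adjacent.

Each graph can be drawn without crossings on one side of the circle. So for $i<j<k<l$, any path from $i$ to $k$ shares a vertex with any path from $j$ to $l$. Exchanging the tails of two shortest paths at this vertex shows that the shortest path metric $\rho$ of either graph is Kalmanson.

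Put $\gamma(i,j)=\rho(i,j)-\rho(1,i)-\rho(1,j)$, which is nonpositive. For $i<j<k$, the two Kalmanson inequalities on $1,i,j,k$, or the triangle inequality when $i=1$, give
$$\gamma(i,k)\ge\max\{\gamma(i,j),\gamma(j,k)\}.\tag{11}$$

Let $n=2m$. Identify point $i$ of $H_1$ with node $2i-1$, and point $i$ of $H_2$ with node $2i$. Join nodes 1 and 2 by an edge of length 2, and let $d_1$ be the shortest path metric of the combined graph. Its entries are less than $4m=2n$.

To verify (1), let $u_v$ be one plus the distance from $v$ to the first point of its own graph, and put $d'[v,v']=d_1[v,v']-u_v-u_{v'}$. Then $d'$ is 0 on pairs of opposite parity. On pairs of equal parity it is the corresponding value $\gamma-2$, which is negative. Take $i<j<j+1<k$, and note that $d'[j,j+1]=0$.

- If $k-i$ is odd, the right side of (1) is zero and the left side is nonpositive.
- If $k-i$ is even, one term on the left is zero, and the other is at most $d'[i,k]$ by (11).

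Thus $d'$, and with it $d_1$, belongs to $\mathbf D_{\rm VDV}$.

Set $K=m+\sum_{i=1}^m d_1[2i-1,2i]$. A tour containing all rungs has $m$ other edges. Each has length at least 1, with equality only for short edges. Such a tour therefore has $d_1\le K$ exactly when its other edges form perfect matchings of short edges in $H_1$ and in $H_2$.

The matching in $H_2$ is unique and follows the edges of $G$. A matching in $H_1$ pairs the edges at each vertex of $G$ into cyclically consecutive pairs, and every such pairing arises in this way. The two matchings and the rungs form a single cycle exactly when these pairs define an A-trail. □

**Corollary 2** *For $d_1\in\mathbf D_{\rm VDV}$ and a Kalmanson matrix $d_2$, the following problems are strongly NP-hard:*

*(i) finding the nondominated point with the smallest $d_2$ value;*

*(ii) minimizing either objective subject to an upper bound on the other;*

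*(iii) solving the single objective TSP on $d_1+d_2$.*

*Proof* Part (i) is immediate from Theorem 4. For (ii), use the bound $d_1\le K$ or the bound $d_2\le3n/2$. For (iii), multiply $d_2$ by $2n^2$, which exceeds the $d_1$ length of every tour in the construction. Every optimal tour for the sum is then $d_2$-optimal and, subject to this, $d_1$-optimal. □

*Remark 1* Unless $P=NP$, part (ii) rules out any extension of the pseudo-polynomial algorithm of Özpeynirci and Köksalan (2010) to this pair of classes. Likewise, the running time in Theorem 3 cannot be made polynomial in both $n$ and $\Delta$, because $\Delta=2n^2$ covers all tours in Theorem 4.

## 6 Conclusions

We considered symmetric TSP objectives drawn from both the Van der Veen and the Demidenko class under a common numbering. A nondominated point can be found in polynomial time, although every efficient tour may be far from pyramidal. The Van der Veen objective should be minimized first. The opposite order is strongly *NP*-hard, and so is the TSP on the sum of the two matrices.

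The exponent of Algorithm A is large even for $\Delta=0$, so the algorithm settles the complexity of the problem but is not a practical method. A low-degree algorithm would be useful. We also leave open whether a running time of the form $f(\Delta)\,n^{O(1)}$ is possible, and what happens for asymmetric classes, where our exchange of crossing edges no longer applies.
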